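# Silencing the excitatory-inhibitory contact process: strong coupling, weak inhibition, and the limits of the annealed phase diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** On annealed sparse networks, the quiescent state of the excitatory-inhibitory contact process is unstable at every coupling $\lambda>2$, whatever the inhibition strength $r\le1$. We prove that this can fail on fixed networks. We take equal numbers of excitatory and inhibitory inputs and no inhibition of inhibitory nodes. On the eight-neighbor checkerboard lattice, all activity dies out when $r$ is close enough to 1 and $\lambda$ is large enough. We then construct regular, periodic, two-dimensional networks of degree $K$ on which $r\ge C/\log K$ leaves no active phase at any coupling. On these networks the order $1/\log K$ is optimal: for $2<\lambda<4$ and large $K$, a single seed can survive if $r\le c(\lambda)/\log K$. For $C/\sqrt K\le r\le c/\log K$, their quiescent phase is re-entrant in $\lambda$.

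---

Branching and contact processes have guided the study of cortical activity since the discovery of neuronal avalanches [1]. Adding inhibitory nodes to them has unexpected effects. In sparse networks, inhibition can make activity ceaseless [2], and input fluctuations sustain a low-activity phase that mean-field theory misses [3]. Corral López, Buendía and Muñoz [4] introduced a minimal model of this phase, the *excitatory-inhibitory contact process* (EI-CP). They showed that on annealed networks, whose links are continually redrawn, its quiescent phase ends at $\lambda=2$ for every inhibition strength. From simulations, they reported the same phase diagram, up to shifted boundaries, on fixed networks including a two-dimensional (2D) lattice.

Later work found an inhibition-independent threshold in a related model on sparse random graphs [5] and classified the transitions of fully connected networks [6]. Simulations of a different excitable model show that inhibition can change the order of a transition [7]. The annealed calculation, however, ignores a motif that lattices contain: a node can excite both a target and that target's inhibitors.

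Here we ask how far the annealed prediction extends. Does strong enough coupling always sustain activity? Can weak inhibition do more than shift a boundary? We show that the first answer is no, already on the simplest lattice. For the second, we construct networks on which an inhibition strength tending to zero removes every active phase, and we find the order of the smallest strength that does so there. Full proofs are in the Supplemental Information (SI).

We use the asymmetric model of [4]. Each node of a directed network is active or silent, and has $K/2$ excitatory (E) and $K/2$ inhibitory (I) inputs. Put $b=\lambda/K$ and let $0\le r\le1$. A silent node with $n$ active E inputs and $i$ active I inputs is activated at rate

$$
b\,(n-ri)_+\quad\text{if it is excitatory},\qquad b\,n\quad\text{if it is inhibitory}.
$$

Active E nodes fall silent at rate 1 and active I nodes at rate $\mu$. The standard choice is $\mu=1$.

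We call the process *quiescent* if two things hold almost surely. From any initial configuration, each node is eventually silent forever. From finitely many active nodes, the whole network falls silent. The process *survives* if a single active E node has a positive probability of producing activity that never ends.

Let us begin with the *checkerboard*. This is the square lattice with E and I nodes on alternating sites, each linked to its eight surrounding sites. It has the same degree, $K=8$, and the same E/I proportion as the lattice simulated in [4].

**Theorem 1.** *Consider the EI-CP on the checkerboard.*

*(a) For each $\mu>0$, in particular $\mu=1$, there are $r_0<1$ and $\lambda_0<\infty$ such that the process is quiescent whenever $r_0\le r\le1$ and $\lambda\ge\lambda_0$.*

*(b) There are $\lambda_1$ and $\mu_1$ such that the process survives at $\lambda=\lambda_1$ for all $\mu\ge\mu_1$ and all $r\in[0,1]$.*

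Thus the lattice and annealed phase diagrams differ qualitatively. For $r$ near 1, the lattice either never sustains activity or loses it when the coupling is raised. By (b), the second alternative holds when inhibition decays fast.

The mechanism is a race. At large $\lambda$, a newly active node must excite a neighbor before it switches on their two common inhibitors. Raising $\lambda$ speeds up both events equally, and the resulting cascades are subcritical. Once the inhibitors are on, they almost completely screen the remaining active nodes, which decay.

Theorem 1(a) needs strong inhibition. To remove this need, we define a network $\mathcal N_m$ of degree $K=2m$, for $m\ge5$. At each $z\in\mathbb Z^2$ place a *column* of $m$ E nodes and a *pool* of $m$ I nodes. Four nodes of the column are *gateways* $g_{zz'}$, one for each nearest neighbor $z'$. The others form the *core*.

- Core and pool nodes receive input from all $2m$ nodes at $z$. The self-input has no effect, since only silent nodes are activated.
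- The gateway $g_{zz'}$ receives input from the other $m-1$ nodes of its column, from $g_{z'z}$, and from the pool at $z'$.

Every node has $m$ inputs and $m$ outputs of each type, and the E nodes form a connected graph. The network arises from disjoint copies of the fully connected model of [4] by rewiring a fraction $O(1/K)$ of the links.

**Theorem 2.** *Consider the EI-CP on $\mathcal N_m$ with $\mu=1$. There is an absolute constant $C$ such that:*

*(a) If $r\ge C/\log K$, the process is quiescent for every $\lambda$.*

*(b) If $r\ge C/\sqrt K$, the process is quiescent for every $\lambda\ge C/r^2$.*

*(c) For each $\lambda\in(2,4)$ there are $c(\lambda)>0$ and $K(\lambda)$ such that the process survives whenever $K\ge K(\lambda)$ and $0\le r\le c(\lambda)/\log K$.*

For $\lambda<2$ the process is quiescent, by comparison with a subcritical branching process. So without inhibition, the threshold of $\mathcal N_m$ tends to the annealed value 2. With any fixed $r>0$, it is infinite for all large $K$. Parts (a) and (c) show that the last active phase disappears at $r\asymp1/\log K$. For large $K$ and $C/\sqrt K\le r\le c(3)/\log K$, the process is quiescent for $\lambda<2$, survives at $\lambda=3$, and is quiescent again for $\lambda\ge C/r^2$.

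The degree must grow as $r\to0$ in any such example. If $r<2/K$, one active E input gives a rate of at least $b(1-rK/2)$. Along any infinite directed path of E nodes, the EI-CP then dominates a one-sided contact process, which survives for large $\lambda$ [8].

Heuristically, the logarithm arises as follows. A column can start a silent neighbor only while fewer than $1/r$ of its pool nodes are active. After the initial growth, this happens mainly when the column fluctuates close to extinction. It recovers from $e^{O(1/r)}$ such fluctuations before it dies, and each gives a transmission probability that is polynomially small in $K$. The difficulty is that the lifetime of a column and the waiting time for a transmission can both be exponential in $K$. Their ratio has to be controlled uniformly in $\lambda$.

The bound $\lambda<4$ in (c) says that the growth rate $\lambda/2-1$ of excitation is below the decay rate of inhibition. The same condition locates the mean-field Hopf line of [4]. A similar comparison of rates is familiar in noise-driven escape through a saddle [9].

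The closest rigorous results we know concern other models. A contact process with sterile offspring dies out at every birth rate when the fertile fraction is small [10]. Survival is non-monotone in the infection rate for the zombie infection model on a specially built tree-like graph [11], and in a mutation rate for a clustered contact process [12]. Our tools (crossing counts, Lyapunov functions, block and contour arguments) are classical [8,13].

In summary, the annealed phase diagram can fail on a fixed network both at strong coupling and at vanishingly weak inhibition. The results have limits. The constant $r_0$ is not optimized, and Theorem 1 does not contradict the simulations at $r=0.7$ in [4]. Quiescence is an infinite-time property and allows long transients. We prove that $1/\log K$ is optimal for $\mathcal N_m$, not among all networks. Whether $\lambda=4$ is the true upper edge of the surviving window remains open.

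---

# Supplemental Information

## I. Conventions

We write $\mathcal L$ for the generator. We repeatedly use the following *balance*, a consequence of Dynkin's formula: the expected total decrease of a nonnegative quantity is at most its initial value plus its expected total increase. From a finite initial configuration, the expected number of events in a bounded time interval is finite, by comparison with a pure birth process. Constants $c,C>0$ may change from line to line.

## II. The checkerboard lattice

Identify the E nodes with the vertices of $\mathbb Z^2$ and the I nodes with its faces. For a vertex $x$, let $n_x$ count its active nearest neighbors and $i_x$ its active faces. A silent face $f$ with $\nu_f$ active corners is activated at rate $b\nu_f$. In Secs. II.A and II.B we assume $r\ge3/4$.

### A. A local race

A face is *exposed* if it is silent and $\nu_f\ge1$. Let $o_x$ count the exposed faces at $x$. A silent vertex with $1\le n_x\le3$ is a *front* vertex, and its activation is *proper*. All other vertex activations have $n_x=4$ and are called *refills*.

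The active neighbors of a front vertex touch at least $n_x+1$ of its faces, so

$$
i_x\ge n_x+1-o_x. \tag{S1}
$$

Since $r\ge3/4$, a front vertex with $o_x=0$ has activation rate zero.

For a front vertex put $h_x=(n_x-i_x)_+$ and consider an auxiliary race. Freeze all vertices. Let each silent face $f$ at $x$ switch on permanently at rate $\nu_f$, and let a bell ring at the current rate $h_x$. Let $P_x$ be the probability that the bell ever rings. Conditioning on the first event gives

$$
\sum_{f\ni x,\ f\text{ silent}}\nu_f\,(P_x^f-P_x)-h_xP_x=-h_x, \tag{S2}
$$

where $P_x^f$ is the value after $f$ is switched on. At fixed $n_x$, switching on a face or raising some $\nu_f$ cannot increase $P_x$. By (S1), $P_x=0$ unless $o_x\ge2$.

Set $\phi_x=v(n_x)P_x$ at front vertices and $\phi_x=0$ elsewhere, with

$$
v(1)=1,\qquad v(2)=0.51,\qquad v(3)=0.3 .
$$

**Lemma 1.** *After a proper activation at $x$, the sum of $\phi_y$ over the nearest neighbors of $x$ is at most $5/6$, $1/2$, $1/4$ for $n_x=1,2,3$, respectively. No other $\phi_y$ increases. A refill increases no $\phi_y$.*

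*Proof.* Let $y$ be a silent neighbor of $x$. Call the edge $xy$ *flanked* if $x$ has an active neighbor in a direction perpendicular to it. That vertex is diagonal to $y$ and adds 1 to $\nu_f$ for a face containing $xy$. To bound $P_y$, we may take all faces at $y$ silent and their rates as small as possible.

If $n_y=1$, then $P_y\le1/3$, and $P_y\le1/4$ on a flanked edge.

If $n_y=2$, put $S=\sum_f\nu_f$. The ringing probability is

$$
\frac1{2+S}\Big(2+\sum_f\frac{\nu_f}{1+S-\nu_f}\Big).
$$

The minimal nonzero rates are $(1,2,1)$ or $(1,1,1,1)$, giving $19/36$ or $1/2$. On a flanked edge they are $(2,2,1)$, $(1,3,1)$ or $(2,1,1,1)$, giving $16/35$, $17/35$ or $31/70$.

If $n_y=3$, all four rates are at least 1, so $P_y\le1-\frac47\cdot\frac35\cdot\frac23=\frac{27}{35}$. If $n_y=4$, then $\phi_y=0$.

In every case $\phi_y\le1/3$, and $\phi_y\le1/4$ on a flanked edge. When $n_x=1$, two of the three edges to silent neighbors are flanked. When $n_x=2$ or $3$, all of them are. This gives the three bounds.

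For $y$ diagonal to $x$, the activation only raises one $\nu_f$. In a refill, the nearest neighbors are all active and have $\phi_y=0$. ∎

### B. Quiescence at strong coupling

We prove Theorem 1(a). Use weights $w_x=1.01^{-\|x\|_1}$ for a general initial configuration, and $w_x=1$ for a finite one. Give each edge and face the weight of one of its vertices.

An active vertex with a silent neighbor is a *boundary* vertex. An exposed face is *marked* if one of its corners, or a neighbor of a corner, is silent.

Fix $T<\infty$. Let $A,\Pi,Y,X$ be the expected integrals over $[0,T]$ of the weighted numbers of active vertices, boundary vertices, exposed faces and marked faces, respectively. Let $B$ be the expected weighted number of proper activations in $[0,T]$. All are finite. Here $C$ depends only on $\mu$, while $C_0$ may depend on everything except $T$.

*(i) Edges with an active endpoint.* Each deactivation of a boundary vertex removes such an edge, and only proper activations create them. Hence

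$$
\Pi\le C_0+CB. \tag{S3}
$$

*(ii) Active vertices and exposed faces.* Every vertex activation occurs next to a boundary vertex, so their expected weighted number is at most $Cb\Pi$. Therefore

$$
A\le C_0+Cb\Pi. \tag{S4}
$$

An exposed face disappears at rate at least $b$. It is created by a vertex activation, or by the deactivation of a face with an active corner. Thus $bY\le C_0+Cb\Pi+CA$, which gives $Y\le C_0+C\Pi$.

*(iii) Marked faces.* These also disappear at rate at least $b$. A refill creates none, because its four faces already have active corners. There are three other sources:

- proper activations, contributing at most $CB$;
- face deactivations, contributing at most $C\Pi$, since the face then has both an active and a silent vertex nearby;
- vertex deactivations near an exposed face, contributing at most $CY$.

With (i) and (ii), this gives

$$
bX\le C_0+CB. \tag{S5}
$$

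*(iv) The potential $\Phi=\sum_xw_x\phi_x$.* Split the activation rate of a front vertex into $bh_x$ and a nonnegative excess. The excess is at most $4(1-r)b$, and vanishes unless a face at $x$ is marked. If $B_0$ is the part of $B$ due to the rates $bh_x$, then $B\le B_0+C(1-r)bX$.

By (S2) and Lemma 1, face activations and activations at the rates $bh_x$ together give $\Phi$ a drift of at most $-0.005\,b\sum_{x\text{ front}}w_xh_x$. The tightest case is $n_x=2$, where $1.01/2=v(2)-0.005$. Refills do not increase $\Phi$. The excess rates add at most $C(1-r)bX$ in total.

A deactivation can raise $\phi_y$ only if afterwards $y$ is a front vertex with $o_y\ge2$. Just before it, some face at $y$ was exposed, and $y$ or one of its neighbors was silent. That face was therefore marked. So deactivations add at most $CX$, and

$$
0.005\,B_0\le C_0+C\big(1+(1-r)b\big)X .
$$

Combining this with (S5) yields

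$$
B\le C_0+C\big(b^{-1}+1-r\big)B .
$$

If $b^{-1}+1-r$ is small enough, $B$ is bounded uniformly in $T$. By (S3) and (S4), so is $A$. Each vertex then has finite total active time and finitely many deactivations, almost surely. It is eventually silent forever, and the faces follow. With $w_x=1$, the same bound shows that finite configurations die out. ∎

### C. Fast-decaying inhibition

We prove Theorem 1(b). Construct the process from Poisson deactivation marks and from rate-$b$ arrows leading from each vertex to its neighboring vertices and faces. An arrow from an active vertex always activates a face. It activates a silent vertex $x$ with probability $(n_x-ri_x)_+/n_x$, which is 1 if $i_x=0$.

For $j+l$ even, call $(j,l)$ *open* if the following holds within the time interval $[lh,(l+1)h]$:

- The vertices $(j,0)$ and $(j\pm1,0)$ carry no deactivation mark.
- Each of $(j\pm1,0)$ receives an arrow from $(j,0)$ at a time when the latest event in the interval at each of its four faces is a deactivation mark.

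If $(j,l)$ is open and $(j,0)$ is active at time $lh$, then both $(j\pm1,0)$ are active at time $(l+1)h$. Taking $h$ small, then $b$ large, then $\mu$ large makes the probability of being open arbitrarily close to 1. The range of dependence is fixed. Oriented site percolation with a fixed range of dependence and density close enough to 1 has an infinite path from the origin with positive probability [13, Sec. 4]. ∎

## III. The modular network: quiescence

From now on $\mu=1$ and $\beta=bm=\lambda/2$. For a given site, let $n$ and $i$ count the active nodes of its column and pool. They decrease by one at rates $n$ and $i$, and $i$ increases at rate $bn(m-i)$. Whatever the other sites do, $n$ increases at a rate $u$ satisfying

$$
bn(m-4-n)-\beta ri\ \le\ u\ \le\ \bar u_n:=b\,[\,n(m-n)+4\,], \tag{S6}
$$

with $u=0$ at $n=m$. The lower bound counts only core nodes. Put

$$
\pi_n=\prod_{l=1}^{n-1}b(m-l)\le\beta^{n-1}e^{-n(n-1)/(2m)} .
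$$

We take $m$ large enough that $\prod_{l=1}^{m-1}\big(1+\frac4{l(m-l)}\big)\le2$. In this section constants are absolute and $k=\lceil1/r\rceil$.

### A. Episodes

An *episode* of a column is a maximal time interval on which $n\ge1$. Let $\tau$ be the time left until $n=0$. Let $T_*<\infty$ be the supremum of $\mathbb E\tau$ over all configurations of the network. Define

$$
Q=\sup\ b\,\mathbb E\int_0^\tau\mathbf 1\{i<k\}\,dt ,
$$

where the supremum is over all configurations with $n=1$.

**Lemma 2.** *If $Q\le1/8$, the process is quiescent.*

*Proof.* An empty column $z$ can restart only at a gateway $g_{zz'}$. The rate is at most $b\,\mathbf 1\{n_{z'}\ge1,\ i_{z'}<k\}$. Let $N_z\le4bT$ be its expected number of restarts before time $T$, and let $\chi_z$ indicate that it is initially nonempty. The strong Markov property gives

$$
N_z\le\sum_{z'\sim z}\big(bT_*\chi_{z'}+QN_{z'}\big).
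$$

Taking the supremum over $z$ gives $N_z\le8bT_*$ for all $T$. For a finite initial configuration, summing gives $\sum_zN_z\le8bT_*\sum_z\chi_z$. Every episode is finite, so both parts of quiescence follow. ∎

**Proposition 3.** *There are constants $c,C,\beta_0$ such that, for large $m$ and $k\le c\sqrt m$,*

$$
Q\le C^k/m\ \text{ for all }\beta,\qquad Q\le Ck/m\ \text{ for }\beta\ge\max(\beta_0,k^2).
$$

Since $k\le2/r$, this implies Theorem 2(a,b). A large constant in the theorem forces $m$ to be large, because $r\le1$.

To prove the proposition, start from $n=1$ and let $G_n$ be the expected time spent at level $n$ before $\tau$. Then $nG_n$ is the expected number of jumps $n\to n-1$. For $n\ge2$, it also equals the expected number of jumps $n-1\to n$. Hence $G_1=1$ and $nG_n\le\bar u_{n-1}G_{n-1}$, so

$$
nG_n\le2\pi_n. \tag{S7}
$$

### B. Bounded coupling

Let $\bar\beta=\max(\beta,1)$ and define

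$$
H(n,i)=\sum_{j=i}^{n-3}D_j,\qquad D_j=\frac1{(j+1)(j+2)\pi_{j+1}},
$$

with empty sums equal to zero. Initially $H=0$.

For $1\le i\le n-3$ we have $iD_{i-1}=b(m-i)(i+2)D_i$. So whenever $i\le n-3$, the jumps of $i$ give $H$ a drift of at most $-b(m-i)D_i$.

The only other increases of $H$ come from a pool deactivation at $i=n-2$, or from a jump $n-1\to n$. Each adds at most $D_{n-3}$, and each kind occurs at most $nG_n$ times in expectation. By (S7), their expected total is at most

$$
\sum_{n\ge3}\frac{4\pi_n}{(n-2)(n-1)\pi_{n-2}}\le4\beta^2 .
$$

For $i<k$ we have $(m-i)D_i\ge m/[2(k+1)^2\bar\beta^k]$. By the balance, states with $i\le n-3$ contribute at most $8(k+1)^2\bar\beta^{k+2}/m$ to $Q$. The remaining states with $i<k$ have $n\le k+1$, and (S7) bounds their contribution directly. Altogether,

$$
Q\le10(k+1)^2\bar\beta^{k+2}/m .
$$

This proves Proposition 3 for $\beta\le\beta_0$, for any fixed $\beta_0$.

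### C. Strong coupling

Let $\Gamma=20e^6$ and $\beta\ge\beta_0$, with $\beta_0$ large. Put

$$
n_1=\lceil k/\sqrt\beta\rceil,\qquad m_*=m-\lceil\Gamma m/\beta\rceil,\qquad\psi(n)=\min(k+6n,m_*).
$$

We may assume $m_*\ge0.99m$ and $k\le0.01m$. For $n\ge n_1$ define

$$
q_l(n)=\frac{5l}{4bn(m-l)},\qquad D_j(n)=\prod_{l=k}^{j}q_l(n),\qquad H(n,i)=\sum_{j=i}^{\psi(n)-1}D_j(n),
$$

so that $D_j(n)=1$ for $j<k$. Set $H=0$ for $n<n_1$, and write $\delta_n=D_{\psi(n)-1}(n)$.

Let $l\le\psi(n)$, so that $b(m-l)\ge\Gamma$. If $l\le m/2$, then $l/n\le\sqrt\beta+6$ gives $q_l\le\beta^{-2/5}$. If $l>m/2$, then $l\le12n$ gives $q_l\le15/\Gamma$. Thus $q_l\le1/2$ in both cases, and $H\le k+1$.

For $n\ge n_1$, the drift of $H$ has three parts.

*Jumps of $i$.* For $i<\psi(n)$ they contribute $iD_{i-1}-bn(m-i)D_i\le-\frac15bn(m-i)D_i$. At $i=\psi(n)$ they contribute $\psi(n)\delta_n\le\beta n\delta_n$. For larger $i$ they contribute nothing.

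*Decreases of $n$.* These create no term. A remaining term with $j\ge k$ is multiplied by at most $(n/(n-1))^{6(n-1)}\le e^6$, and the terms with $j<k$ do not grow. For $i<\psi(n)$, the contribution is at most $2e^6nD_i\le\frac1{10}bn(m-i)D_i$. Otherwise it is zero.

*Increases of $n$.* Existing terms do not grow. At most six new terms appear, each at most $\delta_n$. The rate is at most $2\beta n$.

Hence, for $n\ge n_1$,

$$
\mathcal LH\le-\frac{bm}{20}\,\mathbf 1\{i<k\}+13\beta n\delta_n .
$$

By (S7), level $n_1$ is entered from below at most $2\beta^{n_1-1}$ times in expectation. This count includes the start if $n_1=1$. Also $b\sum_{n<n_1}G_n\le4\beta^{n_1-1}/m$. The balance gives

$$
Q\le\frac Cm\big(k\beta^{n_1-1}+\Sigma\big),\qquad\Sigma=\sum_{n\ge n_1}\beta nG_n\delta_n .
$$

Here $\beta^{n_1-1}\le\beta^{k/\sqrt\beta}\le e^k$, and $\beta^{n_1-1}=1$ if $\beta\ge k^2$. It remains to show $\Sigma\le C$.

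*Levels with $k+6n\le m_*$.* At least $\min(6n,m/2-k)\ge2.8n$ factors of $\delta_n$ have $l\le m/2$. So $\delta_n\le\beta^{-1.1n}$. By (S7), these levels contribute at most $2\sum_{n\ge1}\beta^{-n/10}\le C$.

*Levels with $k+6n>m_*$.* Here $x=n/m\ge1/7$. We have

$$
\prod_{l=k}^{m_*-1}\frac l{m-l}=\binom{m-1}{k-1}\Big/\binom{m-1}{m_*-1}\le m^k ,
$$

and $\beta^{\Gamma m/\beta}\le e^{m/100}$ for $\beta_0$ large. Therefore

$$
\delta_n\le(\beta m)^{k+1}e^{m/100}\Big(\frac5{4\beta x}\Big)^m. \tag{S8}
$$

Suppose first that $\beta^{k+1}\le e^{m/100}$. Then (S7) and (S8) give

$$
\beta nG_n\delta_n\le4m^{k+1}\exp\Big(m\Big[0.02+\log\frac5{4x}-\frac{x^2}2-(1-x)\log\beta\Big]\Big).
$$

The bracket is below $-0.05$ for $x\ge0.9$. The same holds for $1/7\le x\le0.9$ if $\beta_0$ is large. Since $m^{k+1}=e^{o(m)}$, these levels contribute $o(1)$.

### D. Very strong coupling

It remains to treat the levels with $k+6n>m_*$ when $\beta^{k+1}>e^{m/100}$. Then $\log\beta\ge m/(200k)$, and $b\ge1$ for large $m$. Here we use the inhibition of the core by its own pool. We claim that

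$$
T_*\le C^m\beta^{\,m-m/k+9}. \tag{S9}
$$

Give each node deactivation marks at rate 1 and activation proposals at rate $\beta$. Each proposal carries a uniform label and is accepted if the label is at most the current activation rate divided by $\beta$. Start from any configuration with $n\ge1$. Fix one active E node and a set of $L=\lfloor m/k\rfloor-4$ core nodes. Require the following independent events.

1. The fixed active node has no mark in $[0,1]$. Each pool node has a proposal with label at most $1/m$ in $[0,1]$, and no mark in $[0,4]$.
2. During $[1,1+1/\beta]$, no node of the column has a proposal, and each of the $m-L$ nodes outside the fixed set has a mark.
3. During the next unit of time, each of the $L$ fixed core nodes has a mark.
4. During the next $1/\beta$ units of time, each gateway has a mark and no proposal.

Step 1 keeps $i=m$ on $[1,4]$. After step 2, at most $L$ core nodes are active. Then $n\le L+4\le rm$, so no core node can be activated. Steps 3 and 4 empty the column by time 4.

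The joint probability is at least $C^{-m}\beta^{-(m-L+4)}$. Repeating the attempt every four time units proves (S9).

Since $\sum_nG_n\le T_*$, (S8) and (S9) bound the remaining part of $\Sigma$ by

$$
C^m\beta^{\,k+11-m/k}\le C^m\beta^{-m/(2k)}\le C^me^{-m^2/(400k^2)}\le1,
$$

provided $k\le c\sqrt m$ with $c$ small. This completes the proof of Proposition 3. ∎

## IV. The modular network: survival

We prove Theorem 2(c). Fix $\beta\in(1,2)$. Constants may now depend on $\beta$, and $m$ is large. Start with one active E node at the origin.

### A. Parameters and a drift estimate

Put $\omega=(1+\beta)/2>1$ and $\theta=\beta/2$, so that $\beta-1<\theta<1$. Choose $\gamma>0$ small, and set $a=\gamma^2$ and $R=2/a$. Choose $\eta\in(0,1/2]$ with $\beta(1-\eta)>\omega$. Finally, let $\ell=2\lceil\Lambda\log m\rceil$, with $\Lambda$ a large constant chosen last. We assume

$$
r\le\eta/(R\ell),
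$$

which holds if $r\le c(\lambda)/\log K$. By (S6),

$$
ri\le\tfrac12\ \text{ and }\ u\ge\omega n\qquad\text{whenever }n\le\ell,\ i\le R\ell. \tag{S10}
$$

Define $W(n,i)=e^{ai-\gamma n}/\pi_n$. For $2\le n<m$, with $o_n=b(m-n)$,

$$
\frac{\mathcal LW}W=u\Big(\frac{e^{-\gamma}}{o_n}-1\Big)+n(e^\gamma o_{n-1}-1)+bn(m-i)(e^a-1)-i(1-e^{-a}).
$$

At $n=m$ the first term is absent. By (S6), $u/o_n\le n+4$ for $n<m$, and $u\ge no_n-8-2ri$. Using $o_n\le\beta$ and $r\to0$, we obtain for $2\le n\le m$

$$
\begin{aligned}
\frac{\mathcal LW}W&\le n\big[\beta(e^\gamma-1)-(1-e^{-\gamma})+\beta(e^a-1)\big]-a(1-a)i+C\\
&=n\big[(\beta-1)\gamma+O(\gamma^2)\big]-a(1-a)i+C .
\end{aligned}
$$

If $ai\ge\theta\gamma n$ and $n\ge\ell/2$, this is negative, because $\theta>\beta-1$. If $ai<\theta\gamma n$, then $W\le e^{-(1-\theta)\gamma n}/\pi_n$. Hence

$$
\mathcal LW\le Cn\,e^{-cn}/\pi_n\qquad(n\ge\ell/2). \tag{S11}
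$$

Also, $W\ge1$ whenever $i\ge Rn$.

### B. Transmission across one link

A column *matures* at the first time that $n=\ell$ or $i=3\ell$. If it matures through $i=3\ell$, we say that it *collapses* at once. Otherwise, it collapses at the first later time that $n=\ell/2$ or $i\ge Rn$. The directed link $zz'$ *fails* if $z$ collapses while $z'$ is not yet mature.

The rest of the network acts on the sites $z,z'$ only through the inputs of their six outward gateways. We allow an adversary to choose these inputs, as any function of the past.

**Lemma 4.** *Suppose that initially $n\le1$ and $i=0$ at both sites. Against any adversary, $zz'$ fails with probability at most $1/m$.*

*Proof. Step 1: before maturity.* By (S10), an immature column has $\mathcal Ln\ge(\omega-1)n$ when $n\ge1$, and each restart increases $n$ by one. Since $n\le\ell$ up to maturity,

$$
(\omega-1)\,\mathbb E\!\int n\,dt+\mathbb E[\text{number of restarts}]\le\ell, \tag{S12}
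$$

where both terms are taken up to maturity.

For $U=e^{a(i-2n)}$, the bound $u\ge n$ gives

$$
\mathcal LU/U\le a(\beta n-i)+O(a^2)(n+i).
$$

This is nonpositive when $i\ge2n$. When $i<2n$, we have $U\le1$ and $\mathcal LU\le Cn$. Maturing through $i=3\ell$ forces $U\ge e^{a\ell}$. By (S12), its probability is at most $C\ell e^{-a\ell}$.

*Step 2: time at low activity.* Suppose $z$ matures through $n=\ell$ while $z'$ is immature. Let $J$ be the interval from then until $z$ collapses or $z'$ matures. In all other cases let $J$ be empty. Now $n,i$ refer to $z$, and $G_n$ is the expected time in $J$ spent at level $n$.

Let $t_g$ be the expected time in $J$ during which $n\le\ell$ and $g_{zz'}$ is active. At such times $ri\le1/2$, so $z'$ is either nonempty or restarts at rate at least $b/2$. Applying (S12) to $z'$ gives

$$
t_g\le C\ell+2\ell/b\le Cm\ell .
$$

At level $\ell-1$ in $J$, a silent $g_{zz'}$ is activated at rate at least $b$, since $ri_{z'}\le1/2$. Each such activation begins a holding period counted in $t_g$. Its mean length is at least $1/(8m)$, because each of the $4m$ nodes at the two sites flips at rate at most 2. Hence $b(G_{\ell-1}-t_g)\le8m\,t_g$, and $G_{\ell-1}\le Cm^3\ell$.

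*Step 3: crossings.* The interval $J$ starts at level $\ell$, so

$$
\ell G_\ell\le\bar u_{\ell-1}G_{\ell-1}+1\le m^4 .
$$

Above $\ell$, downward crossings are no more numerous than upward ones, so $nG_n\le\bar u_{n-1}G_{n-1}$. Below $\ell$ the reverse holds, and (S10) gives $\omega nG_n\le(n+1)G_{n+1}$. Since $\pi_n\ge\omega^{n-1}$ for $n\le\ell$, we obtain

$$
nG_n\le m^4\omega^{n-\ell}\quad(\ell/2<n\le\ell),\qquad nG_n\le2m^4\pi_n\quad(n>\ell/2).
$$

The probability that $J$ ends at $n=\ell/2$ is $(\ell/2+1)G_{\ell/2+1}\le m^4\omega^{1-\ell/2}$.

At the start of $J$, $W\le e^{(3a-\gamma)\ell}/\pi_\ell\le\omega^{1-\ell}$. By (S11), the probability that $J$ ends with $i\ge Rn$ is at most

$$
\omega^{1-\ell}+Cm^4\sum_{n>\ell/2}e^{-cn}.
$$

Adding the three ways to fail gives at most $Cm^4e^{-c\ell}$, with $c,C$ independent of $\Lambda$. For $\Lambda$ large, this is at most $1/m$. ∎

### C. Percolation of mature columns

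Failures of different links are dependent, so we first establish a product bound. For a link $zz'$, record the states of its $4m$ nodes and whether $z$ has matured. Stop this record when the link fails or $z'$ matures. Let $V$ be the supremum, over adversaries, of the failure probability from a given recorded state.

An adversary may hold any input fixed until the next jump and then play nearly optimally. Hence $V$ has nonpositive drift for every value of the inputs. By Lemma 4, $V\le1/m$ initially, and $V=1$ on failure.

For $j$ links with pairwise disjoint endpoints, a single flip changes at most one of their functions $V$. Their product is therefore a supermartingale in the true process. So all $j$ links fail with probability at most $m^{-j}$.

By (S10), $\omega^{-n}$ is a supermartingale at the origin until that column empties or matures. Thus the origin matures with probability at least $1-1/\omega$.

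Suppose that the origin matures and the activity nevertheless dies out. Then only finitely many columns ever mature, and all of them collapse. The cluster of such columns containing the origin is surrounded by a dual circuit, and every outward link crossing this circuit fails.

There are at most $j3^j$ dual circuits of length $j$ around the origin. Each crosses at least $j/7$ links with pairwise disjoint endpoints. Therefore

$$
\mathbb P(\text{activity dies out})\le\frac1\omega+\sum_{j\ge4}j\,3^j\,m^{-j/7}<1
$$

for large $m$. This proves Theorem 2(c). ∎
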